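# Exponential separation in sensing a continuous signal: two entangled qubits versus an array of sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squeezing can shorten the time needed to sense a continuous signal exponentially. For the known tasks of pattern size $T$, however, about $\log T$ unsqueezed modes achieve the same effect. We construct a detection task whose separation survives much larger resources. Two noiseless entangled qubits solve it in time $O(T)$. For a constant $c>0$, an array of up to $T^c$ unentangled qubits and Gaussian modes, with couplings and squeezing up to $T^c$, needs time $\exp(T^{0.99})$. The array may use adaptive control and classical feedback at arbitrary times, arbitrary weak measurements of the qubits, and Gaussian entanglement among the modes. More generally, we attach a task to every compact simple Lie algebra $\mathfrak g$. One finite-dimensional sensor with a sufficiently large constant coupling solves it in linear time if its signal-coupled control algebra contains $\mathfrak g$. Arrays of size up to $T^{c(\mathfrak g)}$ of destructively measured sensors whose algebras do not contain $\mathfrak g$ need time $\exp(T^{0.99})$.

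## I. Introduction

In the estimation of a static field, quantum resources can be exchanged for classical ones at a known rate. A mode with squeezing $z$ is worth $z^2$ unsqueezed modes, and $k$ entangled qubits are worth at most $k^2$ unentangled ones [2]. A small quantum sensor can therefore be replaced by a moderately larger conventional one.

Time-varying signals allow far larger separations. Mele, Meister, Zhao, Chen and Huang [1] proved that squeezing reduces the sensing time from exponential to polynomial in the pattern size $T$. Their bound holds for single-mode Gaussian protocols that act at arbitrary, adaptively chosen times. They also observe that the usual exchange rate still applies to their tasks. Amplifying the signal by $\omega(\sqrt{\log T})$, or using $\omega(\log T)$ modes, removes the need for squeezing. They leave open the roles of multimode adaptivity, entanglement, non-destructive measurements and photon counting. This leads to the question we study:

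> *Which quantum resources give an exponential advantage that more sensors, stronger coupling and more squeezing cannot recover?*

We show that entangling dynamics on two qubits is such a resource, against arrays whose size is a small power of $T$. We then identify the reason. For the family of tasks introduced below, the relevant property of a sensor is the list of simple Lie algebras contained in its dynamics. Classical feedback among sensors cannot efficiently imitate a simple algebra that none of them has.

## II. Main Results

We use the pulsed signals of Ref. [1],
$$
f(t)=\sum_{i\ge1}m_i\,\varphi(t-i+1),
$$
where $\varphi\ge0$ is a known continuous profile, supported on $[0,1]$, with unit integral.

A *sensor array* is a collection of sensors, each evolving under its own Hamiltonian $f(t)G$. A classical controller with unlimited memory and computing power applies instantaneous operations to individual sensors. Each operation and its time may depend on all earlier outcomes from all sensors. The number of operations per pulse has some finite bound, which does not enter our results. There are three kinds of sensor.

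1. **Qubits.** Every quantum instrument is allowed, including weak measurements.
2. **$\mathfrak h$-sensors.** These are finite-dimensional systems with a nonzero Lie algebra $\mathfrak h$ of anti-Hermitian operators such that $iG\in\mathfrak h$. The controller may apply any unitary $W$ with $W\mathfrak hW^\dagger=\mathfrak h$. It may also perform any destructive measurement of the whole sensor and then prepare any fresh state.
3. **Gaussian networks.** These are sets of modes with $G=\sum_i\beta_i\hat p_i$. The controller may apply passive linear optics, displacements, Gaussian measurements of any subset of the modes, and arbitrary measurements of the whole network. Modes start in Gaussian states of squeezing at most $z$, and measured modes are replaced by such states.

The array has *size at most $N$* if
$$
\#\text{qubits}+\#\text{modes}+\sum_{\mathfrak h\text{-sensors}}\dim\mathfrak h\le N,
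$$
and if $z$, every $|\beta_i|$, and every finite-dimensional $\|G\|$ is at most $N$. It *contains* a simple Lie algebra $\mathfrak g$ if some $\mathfrak h$ has a subalgebra isomorphic to $\mathfrak g$, or if it has a qubit and $\mathfrak g\cong\mathfrak{su}(2)$.

An important $\mathfrak h$-sensor is a *locally controlled register* of $n$ qubits, with $\mathfrak h=\mathfrak{su}(2)^{\oplus n}$. It may use GHZ or spin-squeezed inputs, entangled ancillas of any finite dimension, and joint measurements. Its sensing qubits undergo no entangling gates between preparation and measurement.

### A. Detecting a hidden rotation

Fix a compact simple Lie algebra $\mathfrak g$ with an invariant inner product and an orthonormal basis. Fix generators $Z_1,\dots,Z_r$, extended periodically by $Z_{t+r}=Z_t$. A pulse of strength $x$ at position $t$ defines the rotation $U_t(x)=\exp(x\,\mathrm{ad}Z_t)$ of $\mathfrak g$.

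**Problem 1 (Hidden Rotation Problem for $\mathfrak g$).** The signal consists of independent blocks of $T$ pulses. In each block, $m_1,\dots,m_{T-1}$ are independent and uniform on $[0,1]$. Set
$$
F(m)=\langle v,\;U_{T-1}(m_{T-1})\cdots U_1(m_1)\,u\rangle ,
$$
where $u$ is a fixed basis vector and $v$ is a basis vector maximizing $\mathbb E F^2$. The last coefficient is $m_T=\pm1$ with probability $(1\pm\theta F(m))/2$. The parameter $\theta\in\{0,1\}$ is the same in all blocks. The goal is to identify $\theta$ with probability at least $2/3$, using the signal on $[0,T_{\rm sensing}]$.

The question is thus whether the last pulse is correlated with a classical rotor driven by the earlier pulses. Since the rotated vector has unit length,
$$
\mathbb EF^2\ge1/\dim\mathfrak g. \tag{1}
$$

### B. Exponential separations from the Lie algebra of a sensor

**Theorem 1.** *For the Hidden Rotation Problem for $\mathfrak g$, the following hold.*

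1. *There is a constant $C$, depending only on $\mathfrak g$ and its generators, such that for all $T\ge3$ and $N\ge2$, every array of size at most $N$ that does not contain $\mathfrak g$ needs*
$$
T_{\rm sensing}\ge T\left[\frac13\exp\!\left(\frac{T}{(N\log T)^{C}}\right)-1\right].
$$
2. *Suppose that $iG$ has a nonzero component in a simple ideal of $\mathfrak h$ that contains $\mathfrak g$. After its coupling is multiplied by a constant independent of $T$, this single $\mathfrak h$-sensor solves the problem in time $O(T)$.*
3. *An array of $O(T)$ unsqueezed modes solves the problem in time $O(T)$.*

Part 3 shows that no such lower bound can hold for these tasks once the size of the array is a large multiple of $T$.

For two qubits, take $\mathfrak g=\mathfrak{su}(4)$ with its Pauli basis and $u=i\sigma_1^z$. Let the generators be $-i$ times $\sigma_1^x,\sigma_1^z,\sigma_2^x,\sigma_2^z,\sigma_1^z\sigma_2^z$.

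**Corollary 2 (Two entangled qubits).** *One qubit with Hamiltonian $f(t)\sigma^z$ and one ancilla solve this problem in time $O(T)$, using Clifford gates and Pauli measurements between pulses. There is a constant $c>0$ such that, for large $T$, every array of qubits, Gaussian networks and locally controlled registers of size at most $T^c$ needs time $\exp(T^{0.99})$.*

The lower bound is Theorem 1 with $c=0.005/C$. Other choices of $\mathfrak g$ give a hierarchy with the same time bounds.

- For $\mathfrak{su}(2)$, one fully controlled qubit outperforms arrays of Gaussian networks and sensors with abelian $\mathfrak h$. The latter include Ramsey and $\pi$-pulse protocols with entangled inputs.
- For $\mathfrak{su}(d+1)$ with fixed $d$, one $(d+1)$-level sensor outperforms arrays of destructively measured $d$-level sensors of size up to $T^{c(d)}$.

#### Proof outline

***The protocols.*** A sensor whose algebra contains $\mathfrak g$ lets the signal perform the hidden rotation on its own state. It then compares one measurement with the last pulse (Appendix E).

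***The lower bound.*** We show that any other array loses a fraction $1/\mathrm{poly}(N\log T)$ of its correlation with the rotor in every window of $\mathrm{poly}(N\log T)$ pulses. If the loss were smaller, the rotor would be nearly a Lipschitz function of the sensors' conditional states.

Fix the measurement record and perturb individual pulses by a small amount $\delta$. Each perturbation acts by a group element on the sensors and by another on the rotor. An entropy argument finds $r$ consecutive pulses whose perturbations nearly preserve the distribution of the sensor states. We can then compose these perturbations in any order, although the pulses themselves have a fixed order in time.

We compose them according to a polynomial identity of degree $k$ that holds in every sensor but fails in $\mathfrak g$. The sensors move by order $\delta^{k+1}$, while the rotor moves by order $\delta^k$. This contradicts the Lipschitz bound. An identity holds in a direct sum of any number of copies, which is why additional sensors help only polynomially (Appendices B–D).

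## III. Discussion

In Corollary 2 the competing array may have entangled probes, joint readout and unlimited coherence time. What it lacks is an entangling gate between qubits *while the signal acts*. The continuous-time control that complicates the lower bound in Ref. [1] is here the source of the advantage.

The result has three limitations. The tasks are constructed for the separation. The exponent $C$ is not optimized, so the statement is asymptotic. The fast sensor is assumed noiseless: with depolarizing probability $p\le1/2$ per pulse, the two-qubit protocol takes time $Te^{O(pT)}$.

We allow arbitrary non-destructive measurements only on qubits, and Gaussian ones on modes. Whether the hierarchy persists under arbitrary non-destructive measurements of $d$-level sensors, $d\ge3$, remains open.

## Appendix A: Relation to previous work

Refs. [3–5] prove exponential advantages in channel-query models. Kannan et al. [5] include advantages of one control qubit over Gaussian strategies, and of one memory qubit over protocols without long-lived coherence. Prabhu et al. [6] separate entangled from unentangled sensors of correlated parameters, using a growing number of entangled qubits. Park and Oh [7] treat stationary signals, with competitors that measure each output destructively within its time bin.

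With continuous-time control, Refs. [8, 9] obtain polynomial advantages. Besides Ref. [1], the closest result is that of Liu et al. [10]. They use a hidden parity to turn a polynomial gap into an exponential advantage over protocols without joint sensor–ancilla computation. Their quantum memory grows with the problem. For equally spaced frequencies, they note that swaps into unentangled memory qubits already achieve the optimal learning time. Our fast sensor has two qubits, while its competitor has polynomially more coherent qubits and a polynomially stronger coupling. We know of no earlier separation of this kind, or of a Lie-algebraic criterion for one.

Several ideas have earlier sources. The role of simple algebras parallels that of simple groups in the Krohn–Rhodes theory of cascaded automata [11]. Deducing near-invariance from small entropy increments is a method from random walks on groups [12]. Polynomial identities have been used to bound finite-dimensional quantum correlations [13]. Inclusions between varieties of simple Lie algebras were studied by Razmyslov [14]. We claim no novelty for Lemma 3, and prove it for completeness.

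## Appendix B: Preliminaries on Lie algebras

**Lemma 3.** *Let $\mathfrak k$ and $\mathfrak s$ be finite-dimensional complex Lie algebras, with $\mathfrak s$ simple and generated by $Z_1,\dots,Z_r$. If every Lie polynomial that vanishes on $\mathfrak k^r$ also vanishes at $(Z_1,\dots,Z_r)$, then $\mathfrak s$ embeds in $\mathfrak k$.*

*Proof.* Let $\mathbb K$ be the field of rational functions on $\mathfrak k^r$. Let $\mathcal A\subset\mathfrak k\otimes\mathbb K$ be the complex Lie algebra generated by the $r$ coordinate maps. By hypothesis, sending these maps to $Z_1,\dots,Z_r$ defines a surjection $\pi:\mathcal A\to\mathfrak s$.

*Step 1: a valuation ring.* We adapt Chevalley's argument for extending places. Consider pairs consisting of a $\mathbb C$-subalgebra $\mathcal O\subset\mathbb K$ and a homomorphism $\chi:\mathcal O\to\mathbb C$ such that $\pi(xa)=\chi(x)\pi(a)$ extends $\pi$ to the span $\mathcal{OA}$. Choose a maximal pair by Zorn's lemma. For $x\in\mathbb K$, the set
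$$
\Big\{\sum_i\pi(a_i)\tau^i:\ a_i\in\mathcal{OA},\ \sum_ix^ia_i=0\Big\}\subset\mathfrak s\otimes\mathbb C[\tau]
$$
is a subspace invariant under $\tau$ and $\mathrm{ad}\,\mathfrak s$. By Burnside's theorem it equals $\mathfrak s\otimes I$ for an ideal $I\subset\mathbb C[\tau]$.

If $I$ is proper, it has a root, and assigning that root to $\chi(x)$ extends the pair. Hence every $x\notin\mathcal O$ satisfies a relation $\sum_{i=0}^px^ia_i=0$ with $\pi(a_0)\ne0$ and $\pi(a_i)=0$ for $i\ge1$. Necessarily $p\ge1$.

Suppose that also $x^{-1}\notin\mathcal O$, with a relation $\sum_{i=0}^qx^{-i}b_i=0$ of the same kind. Take $p$ and $q$ minimal, and assume $p\ge q$ by symmetry. Since $\mathfrak s$ is simple, repeatedly bracketing the first relation with elements of $\mathcal A$ lets us assume $[\pi(b_0),\pi(a_0)]\ne0$. Then
$$
\Big[b_0,\sum_ix^ia_i\Big]-\Big[\sum_ix^{p-i}b_i,\;a_p\Big]=0
$$
is a relation of the same kind for $x$, of degree less than $p$. This is a contradiction. So $\mathcal O$ is a valuation ring of $\mathbb K$ with maximal ideal $\ker\chi$. Its rank is finite because $\mathbb K$ has finite transcendence degree.

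*Step 2: lifting $\mathfrak s$.* Say that a finite-dimensional Lie algebra over an extension of $\mathbb C$ *contains* $\mathfrak s$ if it does so after both are extended to the algebraic closure. This property is unchanged by field extension. By Levi's theorem it passes from a subquotient to the whole algebra.

We claim the following for any finite-rank valuation ring $\mathcal O\supset\mathbb C$ with maximal ideal $\mathfrak m$. Let $\mathfrak l$ be a finite-dimensional Lie algebra over its fraction field, and let $\Lambda\subset\mathfrak l$ be an $\mathcal O$-subalgebra. If $\Lambda/\mathfrak m\Lambda$ contains $\mathfrak s$, then so does $\mathfrak l$. Here $\dim\Lambda/\mathfrak m\Lambda\le\dim\mathfrak l$, since a linear relation can be scaled to have coefficients in $\mathcal O$, one of them equal to $1$. Taking $\Lambda=\mathcal{OA}$ proves the lemma.

Rank zero is trivial. In rank one, extend the field to a spherically complete field whose absolute value takes every positive value [16]. The new valuation ring is flat over $\mathcal O$, so extending $\Lambda$ only extends the scalars of $\Lambda/\mathfrak m\Lambda$. We may also assume that $\Lambda$ spans $\mathfrak l$.

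The ultrametric seminorm $\|a\|=\inf\{|x|:a\in x\Lambda\}$ satisfies $\|[a,b]\|\le\|a\|\|b\|$, and its open unit ball is $\mathfrak m\Lambda$. Its kernel $\mathfrak n$ is an ideal. Finite-dimensional normed spaces over this field have orthonormal bases [17]. In such a basis, $\mathfrak l/\mathfrak n$ has structure constants in $\mathcal O$. Their reductions modulo $\mathfrak m$ define a Lie algebra that has $\Lambda/\mathfrak m\Lambda$ as a subalgebra, and so contains $\mathfrak s$.

Semisimple subalgebras are stable [15]: in each dimension, the Lie structures containing $\mathfrak s$ form a Zariski open set. Its complement is defined by complex polynomial equations. By quantifier elimination, the same equations define it over every algebraically closed extension of $\mathbb C$. Equations survive reduction modulo $\mathfrak m$, so $\mathfrak l/\mathfrak n$ contains $\mathfrak s$.

In higher rank, let $\mathfrak p$ be the smallest nonzero prime and set $\Lambda'=\mathcal O_{\mathfrak p}\Lambda$. Since $\mathfrak p\mathcal O_{\mathfrak p}=\mathfrak p$, the quotient $\Lambda/\mathfrak p\Lambda$ is an $\mathcal O/\mathfrak p$-subalgebra of $\Lambda'/\mathfrak p\Lambda'$. The latter contains $\mathfrak s$ by induction on the rank. The rank-one case for $\mathcal O_{\mathfrak p}$ finishes the proof. ∎

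**Lemma 4 (Separating identities).** *There is a finite set $\mathcal P$ of homogeneous Lie polynomials, with integer coefficients and degrees at least $2$, such that:*

- *the values $P(Z_1,\dots,Z_r)$, $P\in\mathcal P$, span $\mathfrak g$;*
- *in every array not containing $\mathfrak g$, each $P$ vanishes identically on every $\mathfrak h$, and on $\mathfrak{gl}(2,\mathbb C)$ if the array has a qubit.*

*Proof.* Classical algebras of large rank contain $\mathfrak g$, so only finitely many compact simple Lie algebras do not. Let $\mathfrak k$ be the direct sum of these and $\mathbb R$. Every $\mathfrak h$ in the array is a direct sum of copies of summands of $\mathfrak k$. So is $\mathfrak u(2)$ if there is a qubit. It therefore suffices to use identities of $\mathfrak k_{\mathbb C}$.

An embedding of $\mathfrak g_{\mathbb C}$ in $\mathfrak k_{\mathbb C}$ would project to an embedding in one simple summand. By conjugacy of maximal compact subgroups, $\mathfrak g$ would then embed in the compact form of that summand, which is excluded. By Lemma 3, some identity of $\mathfrak k_{\mathbb C}$ is nonzero at $(Z_1,\dots,Z_r)$.

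The values of all identities at this tuple form an ideal of $\mathfrak g_{\mathbb C}$, hence all of $\mathfrak g_{\mathbb C}$. The identities are spanned by homogeneous ones with integer coefficients, because $\mathfrak k_{\mathbb C}$ has a basis with integer structure constants. No nonzero identity has degree one. ∎

When all simple ideals in the array have dimension at most $e<\dim\mathfrak g$, as in Corollary 2, Lemma 3 can be bypassed. The standard identity of degree $2e$ holds for $e\times e$ matrices and fails for larger ones [18]. Substitute products of adjoint operators into it, and use that the products of the $\mathrm{ad}Z_b$ span $\mathrm{End}(\mathfrak g_{\mathbb C})$.

For $P\in\mathcal P$ of degree $k$, form a group word $w_P$ by replacing brackets with group commutators and integer combinations with products. This word is trivial in every abelian group. For matrices with $\|\zeta_b\|\le\rho\le1$, expanding the exponentials gives
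$$
w_P(e^{\zeta_1},\dots,e^{\zeta_r})=1+P(\zeta_1,\dots,\zeta_r)+O(\rho^{k+1}), \tag{2}
$$
with a constant depending only on $P$. Let $\ell$ be the total length of these words, and let $k_*$ be the largest degree.

## Appendix C: Preliminaries on sensor arrays

Following Ref. [1], we measure time by accumulated pulse area, so that $f=m_t$ throughout pulse $t$. An operation at an integer time belongs to the pulse that starts there. Sums over outcomes denote integrals where necessary.

We may give the controller extra information. We therefore decompose mixed preparations into pure ones, give each qubit outcome a single Kraus operator, and use pure seeds in Gaussian measurements. Given the signal and the record, the array is then in a pure product state. Call such a state *admissible* if each network is Gaussian with covariance matrix $N^{-2}\le V\le N^2$. The vacuum has $V=1$.

**Lemma 5.** *Start an array of size at most $N$ in an admissible state.*

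1. *All conditional states are admissible. For a fixed record, changing $m_t$ by $x$ displaces the final state of each network by $x\mu_t$. The vector $\mu_t$ is independent of the signal, and $|\mu_t|\le N^4$.*
2. *If two signals differ by at most $\delta$ during a time $\tau$, their record distributions over that time are within $N^3\delta\tau$ in total variation.*

*Proof.* (1) Consider a Gaussian measurement of modes $B$ with seed covariance $V_\sigma$, and put $\Gamma=V_{AB}(V_B+V_\sigma)^{-1}$. The remaining modes have covariance $V'=V_A-\Gamma V_{BA}$. At a fixed outcome, a shift $\mu$ of the mean becomes $\mu'=\mu_A-\Gamma\mu_B$ [19]. Since $V'$ is a Schur complement of $\tilde V=V+(0\oplus V_\sigma)$,
$$
V'\ge N^{-2},\qquad \mu'^{\mathsf T}V'^{-1}\mu'\le\mu^{\mathsf T}\tilde V^{-1}\mu\le\mu^{\mathsf T}V^{-1}\mu .
$$
Homodyne detection follows by taking a limit, and purity gives $V'\le N^2$.

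The other allowed operations also preserve admissibility and do not increase $\mu^{\mathsf T}V^{-1}\mu$. A unit change of $m_t$ injects shifts of total Euclidean length at most $N^{3/2}$. Converting to the $V^{-1}$ norm and back costs a factor $N^2$.

(2) The total generator has standard deviation at most $N^3$ in every admissible state. Changing the signal during a first waiting period $\tau_1$ therefore moves the state by at most $N^3\delta\tau_1$ in trace distance. By induction on the maximum number of remaining operations, changing it afterwards costs at most $N^3\delta(\tau-\tau_1)$ on every branch. ∎

## Appendix D: Lower bound on the minimum sensing time

Fix an array of size at most $N$ that does not contain $\mathfrak g$, and put $X=N\log T$. We write $\mathrm{poly}$ for a quantity bounded by a power of $X$ whose exponent depends only on $\mathfrak g$ and its generators.

We choose parameters in the following order.

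- A constant $\eta>0$ satisfies $(\ell+1)(20\cdot2^r+\ell)\eta<1$.
- Integers $M$ and $J$ are sufficiently large constant multiples of $\lceil X\rceil$, and $L=JMr$.
- $R\ge N$ is a sufficiently large power of $X$, and $\delta^{-1}$ is a still larger one.
- $\gamma=\delta^{2k_*+2}$ and $\varepsilon=T^{-3}$.
- The exponent $C$ is chosen last.

No quantity written as $\mathrm{poly}$ depends on $\delta$. The claimed bound is trivial for $T<X^C$, so we assume $T\ge X^C$.

### 1. Reduction to one window

Change $\theta$ from $0$ to $1$ in one block at a time. Fix that block, and measure time from its start. Given the history $y$ at time $T-1$, let $E_{y,\pm}$ be the effect operator for eventually answering "1" when $m_T=\pm1$. Set
$$
B_y=\tfrac12(E_{y,+}-E_{y,-}),\qquad U(t,s)=U_t(m_t)\cdots U_{s+1}(m_{s+1}).
$$
For a history $y$ and an admissible state $\psi$ at time $t$, define
$$
A_t(y,\psi)=\mathbb E\big[\langle\psi'|B_{y'}|\psi'\rangle\;U(T-1,t)^{-1}v\big]\in\mathfrak g,
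\qquad a_t=\sup_{y,\psi}|A_t(y,\psi)| .
$$
Here $(y',\psi')$ results from running the protocol from $(y,\psi)$ until time $T-1$. The expectation is over the intervening pulses and outcomes. The supremum includes pairs $(y,\psi)$ that the protocol never produces.

Changing $\theta$ in this block changes the probability of answering "1" by an average of $\langle u,A_0\rangle$, hence by at most $a_0$. Success therefore requires
$$
\lceil T_{\rm sensing}/T\rceil\,a_0\ge1/3 . \tag{3}
$$
For $s\le t$, conditioning on the history and state at time $t$ gives
$$
A_s(y,\psi)=\mathbb E\big[U(t,s)^{-1}A_t(y_t,\psi_t)\big]. \tag{4}
$$
In particular $a_0\le a_1\le\dots\le a_{T-1}\le1$.

**Lemma 6 (Lipschitz bounds).** *Changing the state of one finite-dimensional sensor by trace distance $d$ changes $A_t$ by at most $2d\,a_t$. If $a_t\ge e^{-T}$, displacing one network by $\mu$ changes $A_t$ by at most $4NT|\mu|\,a_t$.*

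*Proof.* The component of $A_t(y,\psi)$ along any unit vector equals $\langle\psi|B|\psi\rangle$ for an operator with $\|B\|\le1$. The difference of two pure states at trace distance $d$ is $d$ times the difference of two orthogonal pure states. This proves the first claim.

For the second, let $Q$ be the quadrature generating the displacement, centered in $\psi$. Its variance is at most $N^2/2$. The function $h(x)=\langle\psi|e^{ixQ}Be^{-ixQ}|\psi\rangle$ is entire, and the Gaussian moment formula gives $|h(x)|\le e^{N^2(\mathrm{Im}\,x)^2}$. On the real axis $|h|\le a_t$, because displaced states are admissible.

The three-lines theorem gives $|h(x)|\le a_t(e/a_t)^{N|\mathrm{Im}\,x|}$ for $|\mathrm{Im}\,x|\le1/N$. Thus $|h|\le e\,a_t$ for $|\mathrm{Im}\,x|\le1/(N(T+1))$. Cauchy's estimate yields $|h'|\le eN(T+1)a_t\le4NTa_t$ on the real axis. ∎

**Proposition 7 (Loss in one window).** *If $t_0$ is a multiple of $L$, $t_0+L\le T-1$ and $a_{t_0+L}\ge e^{-T}$, then $a_{t_0}\le(1-\gamma)a_{t_0+L}$.*

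This proposition gives
$$
a_0\le\max\{e^{-T},(1-\gamma)^{\lfloor(T-1)/L\rfloor}\}\le\exp(-T/X^C),
$$
and part 1 of Theorem 1 then follows from (3). The rest of this appendix proves the proposition.

Suppose that it fails. Choose an initial history and state at which $|A_{t_0}|>(1-\gamma)a_{t_0+L}$, and let $u_0$ be the unit vector along $A_{t_0}$. Renumber the window as $[0,L]$. Let $m$ be its coefficients, $Y$ its record, $\psi(m,Y)$ its final state, and $U_m=U(L,0)$.

Write $A_Y$ for $A_{t_0+L}/a_{t_0+L}$ evaluated at the history extended by $Y$. Then $|A_Y|\le1$, and (4) gives $\mathbb E\langle U_mu_0,A_Y(\psi(m,Y))\rangle>1-\gamma$. Hence
$$
\mathbb E\,|A_Y(\psi(m,Y))-U_mu_0|^2\le2\gamma . \tag{5}
$$

### 2. Perturbations as group elements

Divide the window into $J$ *stretches*. Each stretch consists of $M$ *cycles* of $r$ pulses.

We consider groups $\mathcal G$ that are products of copies of $\mathrm{GL}(2,\mathbb C)$, connected matrix groups with Lie algebra $\mathfrak h$, and translation groups. Let $\mathcal B(\rho)$ be the set of elements $e^\zeta$, with $\zeta$ in the Lie algebra of $\mathcal G$, such that every component of $\zeta$ has operator or Euclidean norm at most $\rho$. The Baker–Campbell–Hausdorff formula gives
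$$
\mathcal B(\rho_1)\cdots\mathcal B(\rho_n)\subset\mathcal B\Big(2\sum_i\rho_i\Big)\qquad\text{if }\sum_i\rho_i\le\tfrac1{10}. \tag{6}
$$
For $s,s'\in\mathcal G$, let $d_1(s,s')$ be the largest operator-norm distance between their matrix components. Let $d_2(s,s')$ be the largest distance between their translation components.

**Lemma 8.** *There is a stretch $(p,q]$ for which the following holds with probability at least $9/10$ over $(m,Y)$. There are a group $\mathcal G$ with at most one factor per sensor, of the type of that sensor, elements $g_t\in\mathcal B(4R^5\delta)$ for $p<t\le q$, and a map $\Phi:\mathcal B(1/(8R))\to\mathfrak g$ such that*
$$
|\Phi(s)-\Phi(s')|\le\mathrm{poly}\cdot\big(d_1(s,s')+T\,d_2(s,s')\big), \tag{7}
$$
*and, for every $\xi\in\{0,1\}^L$ supported in $(p,q]$,*
$$
\big|A_Y(\psi(m+\delta\xi,Y))-\Phi(g_q^{\xi_q}\cdots g_{p+1}^{\xi_{p+1}})\big|\le1/T . \tag{8}
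$$

*Proof.* A fixed record determines all operations and their times. Let $\psi_t$ be the state of the sensor under discussion at time $t$ in the unperturbed run. We classify each sensor in each stretch as *live*, *dead* or *bad*. A live sensor responds to the perturbations through a group action, and a dead one forgets them.

*Networks.* These are always live. By Lemma 5, we may take $g_t$ to be the translation by $\delta\mu_t$.

*$\mathfrak h$-sensors.* The sensor is bad if its last measurement in the window lies in the stretch. It is dead if that measurement comes later, since its final state then does not depend on $\xi$.

Otherwise it is live, and its propagators $K(t,s)$ are unitary for $s\ge p$. Write $K_t+\Delta_t$ for the propagator of pulse $t$ with coefficient $m_t+\delta$, where $K_t=K(t,t-1)$. Set
$$
g_t=K(t,p)^{-1}(K_t+\Delta_t)K(t-1,p). \tag{9}
$$
By telescoping, the perturbed final state is
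$$
K(L,p)\,g_q^{\xi_q}\cdots g_{p+1}^{\xi_{p+1}}\,\psi_p . \tag{10}
$$
Each $g_t$ is a product of factors $\exp(-i\delta\tau\,W^\dagger GW)$, where each $W$ normalizes $\mathfrak h$ and the durations $\tau$ sum to $1$. By (6), $\log g_t$ lies in $\mathfrak h$ and has norm at most $2N\delta$.

*Qubits.* Let $K_t$ be the Kraus operator of pulse $t$, scaled so that $K_t\psi_{t-1}=\psi_t$. Let $K_t+\Delta_t$ be the perturbed operator with the same scaling, and let $K(t,s)=K_t\cdots K_{s+1}$. We first show that
$$
\mathbb E\|K(t,s)\|^2\le2,\qquad\mathbb E\|\Delta_t\|^2\le2N^2\delta^2 . \tag{11}
$$

For fixed $m$, the outcomes of the other sensors act on this qubit as classical randomness. Absorb the square roots of their probabilities into the unscaled Kraus operators $\hat K_y$ for the interval $(s,t]$. The map $\chi\mapsto(\hat K_y\chi)_y$ is an isometry, and the record $y$ has probability $\|\hat K_y\psi_s\|^2$. Therefore $\mathbb E\|K(t,s)\chi\|^2\le\sum_y\|\hat K_y\chi\|^2=1$ for every unit vector $\chi$.

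Changing one pulse by $\delta$ on this qubit alone changes the isometry by at most $N\delta$ in norm. Indeed, a waiting period $\tau$ contributes at most $N\delta\tau$, and the later operations form a direct sum over outcomes, so induction applies. Summing over a basis of vectors $\chi$ proves (11).

By Markov's inequality and a union bound, with probability at least $19/20$ every qubit satisfies $\|K(t,s)\|\le R$ and $\|\Delta_t\|\le R\delta$ at all times. Assume this. Set $\lambda_t=|\det K(L,t)|$ and $\lambda_t^*=\max_{s\le t}\lambda_s$. Multiplicativity of the determinant gives $\lambda_t^*\le R^2\lambda_t$, and also $\lambda_t^*\le R^2\le T^2$.

The qubit is dead if $\lambda_q^*\le\varepsilon$. In orthonormal bases beginning with $\psi_q$ and $\psi_L$, the matrix $K(L,q)$ is then upper triangular, with diagonal entries of modulus $1$ and $\lambda_q\le\varepsilon$. Expanding in the $\Delta_t$ shows that the perturbed vector at time $q$ is within $(1+R^2\delta)^L-1\le1/(2R)$ of $\psi_q$. Its image has a component of modulus at least $1/2$ along $\psi_L$, and at most $2\varepsilon$ orthogonal to it. The normalized final state is thus within trace distance $4\varepsilon$ of $\psi_L$.

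The qubit is live if $\varepsilon<\lambda_q^*\le2\lambda_p^*$. For $p\le t\le q$ we then have
$$
|\det K(t,p)|=\lambda_p/\lambda_t\ge1/(2R^2),
$$
so $\|K(t,p)^{-1}\|\le2R^3$. Formula (9) defines $g_t$ with $\|g_t-1\|\le2R^5\delta$, and (10) holds up to normalization.

In the remaining case the qubit is bad. Then $\lambda^*$ exceeds $\varepsilon$ at the end of the stretch and has more than doubled across it. This happens in at most $1+5\log_2T$ stretches.

*Choice of the stretch.* Only $O(X)$ stretches have a bad sensor. Since $J$ is a large multiple of $X$, averaging gives a fixed stretch for which, with probability at least $9/10$, the qubit bounds hold and no sensor is bad.

Let $\mathcal G$ be the product of the groups of the live sensors. For $s\in\mathcal B(1/(8R))$, build a product state as follows:

- a live finite-dimensional sensor $j$ gets the normalization of $K(L,p)s_j\psi_p$;
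- a network $j$ gets its state $\psi_L$ displaced by $s_j$;
- a dead sensor gets its state $\psi_L$.

Let $\Phi(s)$ be $A_Y$ of this state. The vectors being normalized have norm at least $3/4$, so Lemma 6 gives (7). The only error in (8) comes from dead qubits, and it is at most $8N\varepsilon\le1/T$. ∎

### 3. Near-invariance from entropy

Fix $(m,Y)$ as in Lemma 8, and let $\xi$ be uniformly random on the stretch. Write $\xi^{(i)}$ for its restriction to cycle $i$, and $g^{(i)}$ for the time-ordered product of the $g_t^{\xi_t}$ in that cycle. Let $S_0$ be independent and uniform on $\mathcal B(\varepsilon)$ for left Haar measure. Define $S_i=g^{(i)}S_{i-1}$, with law $\nu_i$.

**Lemma 9.** *For at least $9/10$ of the cycles $i$, every pulse $t$ in the cycle satisfies $\mathrm{TV}(g_t\nu_{i-1},\nu_{i-1})\le\eta$.*

*Proof.* By (6), every $S_i$ lies in $\mathcal B(1/4)$. On this set, exponential coordinates are injective, and the Haar density is $|\det((1-e^{-\mathrm{ad}\zeta})/\mathrm{ad}\zeta)|$. The eigenvalues of $\mathrm{ad}\zeta$ have modulus at most $1/2$, so this density lies between $2^{-\dim\mathcal G}$ and $2^{\dim\mathcal G}$. Since $\dim\mathcal G\le8N$, the measure of $\mathcal B(1/4)$ is at most $\varepsilon^{-8N}$ times that of $\mathcal B(\varepsilon)$.

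Let $H$ denote differential entropy with respect to Haar measure. Left invariance gives $H(S_i\mid\xi^{(i)})=H(S_{i-1})$. Therefore
$$
\sum_{i=1}^MI(\xi^{(i)};S_i)=H(S_M)-H(S_0)\le8N\log(1/\varepsilon)=24X .
$$
For at least $9/10$ of the cycles, the mutual information is at most $240X/M$. In such a cycle, each of the $2^r$ conditional laws of $S_i$ has relative entropy at most $2^r\cdot240X/M$ from $\nu_i$. These laws include $\nu_{i-1}$ and every $g_t\nu_{i-1}$. Pinsker's inequality finishes the proof, since $M$ is a large multiple of $X$. ∎

### 4. Applying the identities

The hidden rotation has a representation like (10):
$$
U_{m+\delta\xi}=U(L,p)\,o_q^{\xi_q}\cdots o_{p+1}^{\xi_{p+1}}\,U(p,0), \tag{12}
$$
where $o_t=\exp(\delta\,\mathrm{ad}Z'_t)$ and $Z'_t=U(t-1,p)^{-1}Z_t$.

Let $Z'$ be the tuple of the $r$ vectors $Z'_t$ in a cycle. Call the cycle *generic* if
$$
\max_{P\in\mathcal P}\big|[P(Z'),x]\big|\ge\kappa|x|\qquad\text{for all }x\in\mathfrak g . \tag{13}
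$$
Up to a common orthogonal automorphism, $Z'$ is a fixed analytic function of the coefficients in that cycle. This function equals $(Z_1,\dots,Z_r)$ at zero. By Lemma 4 and analyticity, the vectors $P(Z')$ span $\mathfrak g$ almost surely. Since $\mathfrak g$ has trivial center, there is a constant $\kappa>0$ for which each cycle is generic with probability at least $9/10$.

*Proof of Proposition 7.* Draw $(m,Y)$ from the actual experiment, and draw $\xi$ independently. For each $\xi$, the law of $(m+\delta\xi,Y)$ is within $L\delta+N^3L\delta\le\eta$ of the law of $(m,Y)$. The first term accounts for shifting the uniform coefficients, and the second comes from Lemma 5. By (5) and Markov's inequality, the bound
$$
|A_Y(\psi(m+\delta\xi,Y))-U_{m+\delta\xi}u_0|\le\sqrt{2\gamma/\eta} \tag{14}
$$
fails with probability at most $2\eta$.

Consider the following three events for $(m,Y)$:

- the conclusion of Lemma 8 holds;
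- (14) fails for at most a fraction $20\eta$ of the strings $\xi$;
- at least half of the cycles in the stretch are generic.

Their probabilities are at least $9/10$, $9/10$ and $4/5$. Fix $(m,Y)$ in all three. Choose a generic cycle $i$ that satisfies Lemma 9, and put $\nu=\nu_{i-1}$. Fix the bits of $\xi$ after this cycle so that (14) still fails with conditional probability at most $20\eta$.

Let $g_>$ and $o_>$ be the time-ordered products belonging to these later bits. Rename the elements of cycle $i$ as $g_1,\dots,g_r$ and $o_1,\dots,o_r$, and put $g_0=1$, $o_0=1$. Define
$$
\Psi(s)=o_>^{-1}\,U(L,p)^{-1}\,\Phi(g_>s).
$$
Every argument of $\Phi$ below is a product of one element of $\mathcal B(\varepsilon)$ and at most $L+\ell+1$ elements of $\mathcal B(4R^5\delta)$. By (6), it lies in the domain of $\Phi$.

Let $x$ be the unit vector obtained by applying to $U(p,0)u_0$ the factors $o_t^{\xi_t}$ that precede cycle $i$. By (7), inserting the factor $S_0$ changes $\Phi$ by at most $\mathrm{poly}\cdot T\varepsilon\le1/T$. Combine this with (8), (12) and (14), and take a union bound over the values of $\xi^{(i)}$. With probability at least $1-20\cdot2^r\eta$,
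$$
|\Psi(g_bS_{i-1})-o_bx|\le\omega\quad(b=0,\dots,r),\qquad
\omega=\sqrt{2\gamma/\eta}+2/T=O(\delta^{k_*+1}).
$$
Consequently there is a set $\Omega$ of possible values of $S_{i-1}$, with $\nu(\Omega)\ge1-20\cdot2^r\eta$, on which
$$
|\Psi(s)|\ge\tfrac12,\qquad|\Psi(g_bs)-o_b\Psi(s)|\le2\omega\quad(b=1,\dots,r). \tag{15}
$$

By Lemma 9, each $g_b^{\pm1}$ moves $\nu$ by at most $\eta$ in total variation. A suffix $w'$ of any word $w_P$ therefore moves it by at most $\ell\eta$. There are at most $\ell+1$ suffixes, including the empty one. By the choice of $\eta$, some $s$ satisfies $w'(g)s\in\Omega$ for all of them.

Apply (15) once for each letter of $w_P$. For an inverse letter, apply it at the point reached after that letter. Since the $o_b$ are orthogonal, the errors add, and
$$
|\Psi(w_P(g)s)-w_P(o)\Psi(s)|\le2\ell\omega\qquad\text{for every }P\in\mathcal P. \tag{16}
$$

Choose $P$ attaining the maximum in (13) for the vector $\Psi(s)$, and let $k$ be its degree. Since $P(\mathrm{ad}Z')=\mathrm{ad}P(Z')$, Eq. (2) gives
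$$
|w_P(o)\Psi(s)-\Psi(s)|\ge\kappa\delta^k/2-O(\delta^{k+1}).
$$
On the sensor side, the translation components of $w_P(g)$ vanish exactly. By Lemma 4 and (2), its matrix components are $1+O((4R^5\delta)^{k+1})$. Thus (7) applies with $d_2=0$ and gives
$$
|\Psi(w_P(g)s)-\Psi(s)|\le\mathrm{poly}\cdot\delta^{k+1}.
$$
Together with (16), these two estimates imply $\kappa\delta^k/2\le\mathrm{poly}\cdot\delta^{k+1}$. This is false when $\delta^{-1}$ is a sufficiently large power of $X$. The contradiction proves Proposition 7, and with it part 1 of Theorem 1. ∎

## Appendix E: Protocols to solve the Hidden Rotation Problem

Each protocol produces one statistic of bounded variance per block, independently across blocks. Its mean is zero for $\theta=0$ and at least a positive constant for $\theta=1$. By Chebyshev's inequality, a constant number of blocks suffices.

### 1. Two qubits (Corollary 2)

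Prepare the state $(1+\sigma_1^z)/4$. Clifford gates before and after pulse $t$ turn $\exp(-im_t\sigma^z_1)$ into $\exp(m_tZ_t)$. At time $T-1$, measure the Pauli observable $-iv$. With the inner product $\langle\zeta,\zeta'\rangle=-\mathrm{Tr}(\zeta\zeta')/4$, the outcome has mean $F(m)$.

Next prepare the sensing qubit in $|+\rangle$, let the last pulse act, and measure $\sigma^y$. This outcome has mean $m_T\sin2$. The product of the two outcomes has mean $\theta\sin(2)\,\mathbb EF^2$, which is at least $\sin(2)/15$ for $\theta=1$, by (1). ∎

### 2. A sensor containing $\mathfrak g$ (Theorem 1, part 2)

Identify $\mathfrak g$ with a subalgebra of the simple ideal $\mathfrak h_1$. Write $-iG=\zeta+\zeta_\perp$, where $0\ne\zeta\in\mathfrak h_1$ and $\zeta_\perp$ commutes with $\mathfrak h_1$.

The orbit of $\zeta$ under $\exp\mathfrak h_1$ spans $\mathfrak h_1$ and has mean zero. Its convex hull therefore contains a neighborhood of zero. For a large constant $\beta$, every $Z_t/\beta$ is a finite convex combination of points of the orbit.

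Multiply the coupling by $\beta$, and switch rapidly among the corresponding frames during pulse $t$. By the Lie product formula, this implements $\exp(m_tZ_t)\exp(\beta m_t\zeta_\perp)$ to any accuracy, uniformly in $m_t\in[0,1]$. The second factor acts trivially on $\mathfrak g$ by conjugation.

Start in the state proportional to $1+i\alpha u$, for a small constant $\alpha>0$, and measure $iv$ at time $T-1$. Invariant inner products on $\mathfrak g$ are proportional. The mean is therefore a positive constant times $F(m)$, up to an arbitrarily small error.

Finally, run a Ramsey experiment between two eigenvectors of $G$ with distinct eigenvalues, during a short part of the last pulse. Its outcome has mean equal to a positive constant times $m_T$. Multiply the two outcomes and use (1). ∎

### 3. Linearly many modes (Theorem 1, part 3)

Read every pulse by homodyne detection on $n$ vacuum modes with unit coupling, and average the outcomes. This gives estimates $\hat m_t$ with independent Gaussian errors of variance $1/(2n)$. Averaging over these errors,
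$$
\mathbb E\,U_t(\hat m_t)=U_t(m_t)\exp\!\big((\mathrm{ad}Z_t)^2/(4n)\big).
$$
The last factor is a contraction within $O(1/n)$ of the identity. Hence $\mathbb E[F(\hat m)\mid m]=F(m)+O(T/n)$.

The statistic $\hat m_TF(\hat m)$ has bounded variance and mean $\theta\,(\mathbb EF^2+O(T/n))$. By (1), it suffices to take $n$ equal to a large constant times $T$. ∎
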